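# A Short Convergence Proof for an Active-Set Interior-Point Trust-Region Algorithm under Scaling and Damping Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short, self-contained proof of a corrected form of the main convergence theorems for El-Sobky's active-set interior-point trust-region algorithm. Two examples show that the theorems are false under their printed assumptions alone. We therefore make explicit the conditions that the original proof also uses: the scaling matrices are bounded, the scaled Jacobians have uniformly full rank, and the damping parameters tend to one. Under these conditions the equality residual tends to zero. If, in addition, the penalty parameter of the inequalities is bounded, the stationarity measure tends to zero along a subsequence. The damping parameters need only stay away from zero if the tangential steps are not ascent directions. The proof rests on one potential function and one induction over the trial steps.

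**Key words:** *trust region, active set, Coleman-Li scaling, penalty parameter, global convergence, counterexample*

**Mathematics Subject Classification:** *65K05, 90C30, 90C55*

## 1 Introduction

This paper concerns the nonlinear program

$$\begin{array}{rl}\text{minimize}& f(x)\\ \text{subject to}& h(x)=0,\quad g(x)\le 0,\quad \alpha\le x\le\beta,\end{array}\tag{1.1}$$

with smooth functions $f:\Re^n\to\Re$, $h:\Re^n\to\Re^p$ and $g:\Re^n\to\Re^m$, where $p<n$. The bounds satisfy $\alpha<\beta$ and may have infinite components.

El-Sobky [7] solves (1.1) by combining the active-set device of [4], the Coleman-Li scaling [2, 5], and the Byrd-Omojokun decomposition of the step [8]. Each step is multiplied by a damping parameter $\psi$ that keeps it inside the bounds. The inequalities carry a penalty parameter $\rho$, updated as in [12], and the equalities carry a penalty parameter $r$, updated as in [6]. In the notation of Section 2, the main results of [7], Theorems 4.27 and 4.28, assert that five assumptions $PA_1$–$PA_5$ imply

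$$\lim_{k\to\infty}\|h_k\|=0,\tag{1.2}$$

$$\liminf_{k\to\infty}\big[\,\|Z_k^TA_k\nabla_x\ell(x_k,\mu_k)\|+\|A_k\nabla g_kV_kg_k\|\,\big]=0.\tag{1.3}$$

Neither assertion is true as printed, as Section 5 shows. The proofs in [7] rely on three further conditions.

- **Scaling.** The matrices $A_k$ are bounded and $A_k\nabla h_k$ has uniformly full rank. This is used tacitly in Lemmas 4.5, 4.7 and 4.11 of [7].
- **Damping.** The damping parameters of the trial steps tend to one. This is invoked without proof in Lemmas 4.17 and 4.26 of [7].
- **Bounded $\rho_k$, for (1.3) only.** This is the standing hypothesis of Section 4.3 of [7], and the proof of Theorem 4.28 uses it.

We prove (1.2) under $PA_1$–$PA_5$ and the first two conditions, and (1.3) when the third is added. We also allow an alternative damping condition that does not require $\psi\to1$. When no bound is finite, the scaling and damping conditions hold automatically.

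The only earlier proof that we know is that of [7], which follows the theory of Dennis, El-Alem and Maciel [3]. It uses nineteen lemmas, six of them proved by reference. It separates cases according to the growth of $\rho$, the growth of $r$, and the history of the rejected steps. Our proof uses three lemmas, quotes no outside result, and makes none of these distinctions. One potential function gives (1.2), however the penalty parameters behave. One induction, with constants independent of $r$, replaces the case analysis of the radius in the proof of (1.3).

Several ingredients are known. The estimates in Lemma 4.1 are versions of those in [3, 7]. Shifting a merit function and dividing it by its penalty parameter is a device of Byrd, Gilbert and Nocedal [1], used recently in [9, 10]. Division by $r$ and a geometric series over the doublings of $\rho$ occur in Theorem 4.18 of [7]. Lemma 4.4 develops a computation made in [7] for unbounded $r$; keeping both terms of the predicted reduction makes it work for every $r$. Example 5.1 shows the kind of failure discovered by Wächter and Biegler [11].

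A subscript $k$ denotes evaluation at the $k$th iterate, and $x^{(i)}$ is the $i$th component of $x$. Norms are Euclidean, and the columns of $\nabla h$ and $\nabla g$ are the constraint gradients.

Sections 2 and 3 recall the model and the algorithm. Section 4 proves the theorems, Section 5 gives the counterexamples, and Section 6 lists what remains open.

## 2 The Active Set and the Scaled Model

Let $V(x)$ be the diagonal matrix whose $i$th entry is $1$ if $g^{(i)}(x)\ge0$ and $0$ otherwise. Thus $V(x)g(x)=\max\{g(x),0\}$. Put

$$\ell(x,\mu)=f(x)+\mu^Th(x),\qquad \ell(x,\mu;\rho)=\ell(x,\mu)+\frac\rho2\|V(x)g(x)\|^2 .$$

At iteration $k$, write

$$d_k=\nabla_x\ell(x_k,\mu_k;\rho_k)=\nabla_x\ell(x_k,\mu_k)+\rho_k\nabla g_kV_kg_k .$$

The scaling matrix $A_k=\operatorname{diag}(a_k)$ and the vector $\eta_k$ are given by

$$(a_k^{(i)},\eta_k^{(i)})=\begin{cases}\big((x_k^{(i)}-\alpha^{(i)})^{1/2},\,1\big)&\text{if } d_k^{(i)}\ge0,\ \alpha^{(i)}>-\infty,\\ \big((\beta^{(i)}-x_k^{(i)})^{1/2},\,-1\big)&\text{if } d_k^{(i)}<0,\ \beta^{(i)}<\infty,\\ (1,0)&\text{otherwise.}\end{cases}\tag{2.1}$$

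Let $J_k=(A_k\nabla h_k)^T$, and let the columns of $Z_k$ be an orthonormal basis of its null space. We abbreviate

$$c_k=\|h_k\|,\qquad \gamma_k=A_kd_k,\qquad P_k=Z_k^T\gamma_k,\qquad u_k=A_k\nabla g_kV_kg_k .$$

The quadratic model is

$$q_k(s)=\ell(x_k,\mu_k;\rho_k)+\gamma_k^Ts+\tfrac12s^TB_ks,$$

$$B_k=A_k\big(H_k+\rho_k\nabla g_kV_k\nabla g_k^T\big)A_k+\operatorname{diag}(d_k)\operatorname{diag}(\eta_k),$$

where $H_k$ is $\nabla_x^2\ell(x_k,\mu_k)$ or a symmetric approximation of it.

## 3 Outline of the Algorithm

An iteration consists of a succession of *trials*, the last of which is accepted. Within an iteration we usually omit the subscript $k$.

### 3.1 Computing a trial step

A trial with radius $\delta$ computes $s=s^n+s^t$, where $s^n$ is in the range of $J^T$ and $s^t$ is in the null space of $J$. Fix $\zeta\in(0,1)$ and $\vartheta_1,\vartheta_2\in(0,1]$. The *Cauchy decrease* of a quadratic in a ball about the origin is its largest decrease in that ball along the negative gradient.

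- The normal component satisfies $\|s^n\|\le\zeta\delta$. It attains at least $\vartheta_1$ times the Cauchy decrease of $\|h+J\,\cdot\,\|^2$ in that ball.
- The tangential component satisfies $\|s^t\|\le\Delta:=(\delta^2-\|s^n\|^2)^{1/2}$. It attains at least $\vartheta_2$ times the Cauchy decrease in that ball of $q(s^n+\cdot\,)$, restricted to the null space of $J$.

In particular $\|s\|\le\delta$ and $(1-\zeta^2)^{1/2}\delta\le\Delta\le\delta$.

The trial point is $x^+=x+\psi As$. If $x+As$ lies strictly inside the bounds, then $\psi=1$. Otherwise $\psi\in(0,1)$ is a proper fraction of the step length to the boundary; the choice of this fraction plays no role below. The trial multiplier $\mu^+$ minimizes $\|\nabla_x\ell(x^+,\cdot\,;\rho)\|$.

### 3.2 Testing a trial step

The merit function is $\Phi(x,\mu;\rho,r)=\ell(x,\mu;\rho)+r\|h(x)\|^2$. Define

$$\begin{aligned}N&=c^2-\|h+\psi Js\|^2,\\ T&=q(\psi s^n)-q(\psi s),\\ M&=q(0)-q(\psi s)-(\mu^+-\mu)^T(h+\psi Js).\end{aligned}$$

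The predicted and actual reductions, evaluated with the current value of $r$, are

$$Pred=M+rN,\qquad Ared=\Phi(x,\mu;\rho,r)-\Phi(x^+,\mu^+;\rho,r).$$

### 3.3 The complete algorithm

**Algorithm 3.1** (El-Sobky [7]).

**Step 0.** Take $\alpha<x_0<\beta$, a multiplier $\mu_0$, constants $\alpha_1,\tau_1\in(0,1)$ and $b_0>0$, and radii $0<\delta_{\min}\le\delta\le\delta_{\max}$. Set $\rho_0=r=1$ and $k=0$.

**Step 1.** Replace $r$ by $\max\{r,\rho_k^2\}$.

**Step 2.** Compute a trial with radius $\delta$.

**Step 3.** If $Pred<rN/2$, replace $r$ by $b_0-2M/N$.

**Step 4.** If $Ared<\tau_1Pred$, reject the trial, set $\delta=\alpha_1\|s\|$, and return to Step 2. Otherwise set $(x_{k+1},\mu_{k+1})=(x^+,\mu^+)$.

**Step 5.** Set $\rho_{k+1}=\rho_k$ if the accepted trial satisfies

$$T\ge2\|u_k\|\min\{\|u_k\|,\Delta\},\tag{3.1}$$

and $\rho_{k+1}=2\rho_k$ otherwise. Choose a new $\delta\in[\delta_{\min},\delta_{\max}]$, increase $k$ by one, and return to Step 1.

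The radius rule of [7] is one of the choices allowed in Step 5. We treat $r$ as a single running variable, as the proofs in [7] do. It never decreases, and after Step 3

$$r\ge\rho^2\ge\rho\ge1,\qquad Pred\ge rN/2.\tag{3.2}$$

Every rejected trial satisfies

$$(1-\tau_1)Pred<|Ared-Pred|.\tag{3.3}$$

As in [7], the limit statements concern well-defined runs with infinitely many accepted steps, so the stopping tests are omitted. We write $\psi_k$ and $\delta_k$ for the damping parameter and radius of the accepted trial of iteration $k$.

## 4 Global Convergence Analysis

Let $\Omega$ be a convex set containing all iterates and trial points. The assumptions of [7] are the following.

**Problem Assumptions:**

$PA_1$. $f$, $h$ and $g$ are of class $C^2$ on $\Omega$.

$PA_2$. The columns of $A\nabla h$ are linearly independent.

$PA_3$. $f$, $h$, $g$, their first and second derivatives, and $(\nabla h^T\nabla h)^{-1}$ are bounded on $\Omega$.

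$PA_4$. $\{\mu_k\}$ is bounded.

$PA_5$. $\{H_k\}$ is bounded. (For exact Hessians this follows from $PA_3$ and $PA_4$.)

**Scaling and Damping Conditions:**

(S) The sequences $\{A_k\}$ and $\{(J_kJ_k^T)^{-1}\}$ are bounded.

(D) At least one of the following holds:

- (D1) $\psi\to1$ along the sequence of all trials.
- (D2) $\psi$ is bounded away from zero over all trials, and $(\gamma+Bs^n)^Ts^t\le0$ in every trial.

Condition (D1) is the one used in [7]. It also keeps $\psi$ bounded away from zero. The inequality in (D2) holds for Cauchy steps and for exact solutions of the tangential subproblem. If no bound is finite, then $A_k=I$ and $\psi=1$, so (D1) holds and (S) follows from $PA_3$.

We write $X\lesssim Y$, or $Y\gtrsim X$, if $X\le CY$ for a constant $C>0$ that does not depend on the iteration, the trial, or the current values of $\rho$ and $r$. The notation $X=O(Y)$ means $|X|\lesssim Y$.

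We use Powell's classical estimate. If a quadratic has gradient $w$ at the origin and Hessian of norm at most $K>0$, then its Cauchy decrease in the ball of radius $R$ is at least

$$\tfrac12\|w\|\min\{R,\|w\|/K\}.\tag{4.1}$$

To see this, take a step of length $\min\{R,\|w\|/K\}$ along $-w$.

### 4.1 Basic estimates

**Lemma 4.1.** *Assume $PA_1$–$PA_5$ and (S). Every trial satisfies*

$$\|s^n\|\lesssim c,\qquad \|h+\psi Js\|\le c,\qquad \|B\|+\|\mu^+-\mu\|\lesssim\rho,\tag{4.2}$$

$$|Ared-Pred|\lesssim\psi\|s\|^2\big(\rho+rc+r\|s\|^2\big),\tag{4.3}$$

$$N\gtrsim\psi c^2.\tag{4.4}$$

*Proof.* The singular values of $J$ are bounded above and away from zero. Since $\|h+Js^n\|\le c$ and $s^n$ is in the range of $J^T$, we have $\|s^n\|\lesssim\|Js^n\|\le2c$. Also $Js=Js^n$ and $\|J^Th\|\gtrsim c$. Convexity and (4.1) therefore give

$$N\ge\psi\big(c^2-\|h+Js^n\|^2\big)\gtrsim\psi c\min\{c,\delta\}.\tag{4.5}$$

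In particular $\|h+\psi Js\|\le c$. The rest of (4.2) follows from the definition of $B$ and from the formula $\mu^+=-(\nabla h^T\nabla h)^{-1}\nabla h^T(\nabla f+\rho\nabla gVg)$, evaluated at $x^+$.

Put $e=h(x^+)-h-\psi Js$, so that $\|e\|\lesssim\psi^2\|s\|^2$. By the definitions,

$$Ared-Pred=\big[q(\psi s)-\ell(x^+,\mu;\rho)\big]-(\mu^+-\mu)^Te-r\big[2(h+\psi Js)^Te+\|e\|^2\big].$$

The function $Vg=\max\{g,0\}$ is bounded and Lipschitz on $\Omega$. Hence $\nabla_x\ell(\cdot\,,\mu;\rho)$ has Lipschitz constant $O(\rho)$, and the first bracket is $O(\rho\psi^2\|s\|^2)$. Applying (4.2) to the other terms proves (4.3).

By (4.5), inequality (4.4) follows once we show that $\delta\gtrsim c$. This is clear for the first trial of an iteration, because $\delta\ge\delta_{\min}$ and $c$ is bounded. Any other radius equals $\alpha_1\|s\|$ for a rejected step $s$, which is nonzero by (3.3) and (4.3). The right side of (4.3) is $O(r\psi\|s\|^2)$. For the rejected trial, (4.5), (3.2) and (3.3) thus yield

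$$r\psi c\min\{c,\|s\|\}\lesssim Pred\lesssim r\psi\|s\|^2 .$$

Hence $c\lesssim\|s\|$, as required. □

### 4.2 Feasibility for arbitrary $\rho_k$

The next theorem takes the place of both Theorem 4.18 and Theorem 4.27 of [7]. Neither penalty parameter is assumed bounded.

**Theorem 4.2.** *Assume $PA_1$–$PA_5$ and (S). Then*

$$\sum_k\psi_k\|h_k\|^2<\infty .$$

*In particular, (1.2) holds if $\inf_k\psi_k>0$, and hence under (D).*

*Proof.* Choose $L$ such that $|\ell(x_k,\mu_k;\rho)|\le L\rho$ for all $k$ and all $\rho\ge1$. We follow the nonnegative quantity

$$\Psi=\frac{\ell(x,\mu;\rho)+L\rho}{r}+\|h(x)\|^2$$

as the algorithm changes its variables.

- Raising $r$ does not increase $\Psi$, since the numerator is nonnegative.
- Accepting a step decreases $\Psi$ by $Ared/r\ge\tau_1N/2\gtrsim\psi_kc_k^2$, by (3.2) and (4.4).
- Replacing $\rho$ by $2\rho$ increases $\Psi$ by at most $4L\rho/r\le4L/\rho$.

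Successive doublings start from $\rho=1,2,4,\dots$, so the increases total at most $8L$. The decreases therefore have a finite sum. □

### 4.3 Estimates when $\rho_k$ is bounded

Under (D) we now know that $c_k\to0$. We write $o(1)$ for a quantity that tends to zero as $k\to\infty$, uniformly over the trials of iteration $k$. By (4.2), $\|s^n\|=o(1)$.

**Lemma 4.3.** *Assume $PA_1$–$PA_5$, (S) and (D), and let $\{\rho_k\}$ be bounded. There is $\kappa>0$ such that every trial satisfies $M=T+O(c)$ and*

$$\kappa\|w\|\min\{\delta,\|w\|\}-o(1)\,\delta\ \le\ T\ \le\ \big(\|P\|+o(1)\big)\Delta+O(\Delta^2),\tag{4.6}$$

*where $w=Z^T(\gamma+Bs^n)=P+o(1)$.*

*Proof.* The quantities $\gamma$, $B$ and $\mu^+-\mu$ are now bounded. By (4.2),

$$M-T=q(0)-q(\psi s^n)-(\mu^+-\mu)^T(h+\psi Js)=O(c).$$

Expanding $q$ gives

$$T=-\psi\gamma^Ts^t-\psi^2\big(s^n+\tfrac12s^t\big)^TBs^t .$$

Since $|\gamma^Ts^t|\le\|P\|\Delta$, the upper bound in (4.6) follows. The same expansion shows that

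$$T=\psi^2\big[q(s^n)-q(s)\big]-\psi(1-\psi)\gamma^Ts^t .$$

The first term is $\gtrsim\|w\|\min\{\delta,\|w\|\}$, by (4.1), $\Delta\gtrsim\delta$ and $\psi\gtrsim1$. It remains to check that $\psi(1-\psi)\gamma^Ts^t\le o(1)\delta$. Under (D1) this holds because $1-\psi=o(1)$. Under (D2) it holds because $\gamma^Ts^t\le-(s^n)^TBs^t$. □

The following lemma is the central step. It requires no information about the size of $r$.

**Lemma 4.4.** *Under the assumptions of Lemma 4.3, let $\varepsilon>0$. There is $a>0$ such that, for all sufficiently large $k$ with $\|P_k\|\ge\varepsilon$, every trial of iteration $k$ satisfies $M\ge a\delta$. In such an iteration Step 3 never raises $r$, and $Pred\ge a\delta$ in every trial.*

*Proof.* Constants may now depend on $\varepsilon$. For large $k$ with $\|P_k\|\ge\varepsilon$ we have $\|w\|\ge\varepsilon/2$. Since $\delta\le\delta_{\max}$, Lemma 4.3 provides constants $a,\lambda>0$ such that, for these $k$,

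$$M\ge a(2\delta-\lambda c).$$

It therefore suffices to prove $\delta\ge\lambda c$ for every trial, which we do by induction.

The first trial has $\delta\ge\delta_{\min}\ge\lambda c$ when $k$ is large. Suppose that a trial with $\delta\ge\lambda c$ is rejected and that the next radius satisfies $\alpha_1\|s\|<\lambda c$. Then $c>0$, $\|s\|\lesssim c$ and $M\gtrsim c$. By (4.4) and (4.3),

$$Pred=M+rN\gtrsim c\,(1+rc),\qquad |Ared-Pred|\lesssim c^2(1+rc).$$

The factor $1+rc$ cancels in (3.3), leaving $c\gtrsim1$. This is false for large $k$, which completes the induction. The last assertions follow from $M\ge a\delta>0$ and $N\ge0$. □

### 4.4 Main convergence theorem

**Theorem 4.5.** *Assume $PA_1$–$PA_5$, (S) and (D). Then (1.2) holds. If $\{\rho_k\}$ is bounded, then (1.3) holds as well.*

*Proof.* Theorem 4.2 gives (1.2). Let $\{\rho_k\}$ be bounded. For large $k$, the parameter $\rho_k$ is constant, Step 1 leaves $r$ unchanged, and the accepted trial satisfies (3.1).

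Suppose that (1.3) fails. Since $Z_k^TA_k\nabla_x\ell(x_k,\mu_k)=P_k-\rho_kZ_k^Tu_k$, there is $\varepsilon>0$ such that

$$\max\{\|P_k\|,\|u_k\|\}\ge\varepsilon\quad\text{for all large }k.$$

Let $\Phi_k$ be the value of the merit function at the start of iteration $k$. This sequence is bounded below. For large $k$, the difference $\Phi_k-\Phi_{k+1}$ is the actual reduction of the accepted trial, less $c_k^2$ times the increase of $r$ during the iteration. A late iteration is of one of two kinds.

i) $\|P_k\|\ge\varepsilon$. By Lemma 4.4, $r$ is unchanged and

$$\Phi_k-\Phi_{k+1}\ge\tau_1a\delta_k.\tag{4.7}$$

ii) $\|P_k\|<\varepsilon\le\|u_k\|$. By (3.1) and (4.6), the accepted trial satisfies

$$2\varepsilon\min\{\varepsilon,\Delta\}\le T\le(\varepsilon+o(1))\Delta+O(\Delta^2).$$

If $\Delta<\varepsilon$, division by $\Delta$ gives $\varepsilon\le o(1)+O(\Delta)$. In any event $\Delta\gtrsim1$. Hence $T\gtrsim1$, and $Ared\ge\tau_1M\gtrsim1$. On the other hand, every trial has $M\ge-o(1)$ by Lemma 4.3, and $N\gtrsim c^2$ by (4.4). Step 3 acts only when $M<0$, so any value that it assigns satisfies

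$$rc^2=b_0c^2+2|M|c^2/N=o(1).$$

The whole increase of $r$ during the iteration is less than the last value assigned, so it adds only $o(1)$ to the merit function. Thus $\Phi_k-\Phi_{k+1}\gtrsim1$.

As $\{\Phi_k\}$ is bounded below, only finitely many iterations are of kind ii). Consequently $r$ is eventually constant, and (4.7) gives $\delta_k\to0$. With $r$ constant, however, Lemma 4.4, (3.3) and (4.3) show that every late rejected trial satisfies

$$0<a\|s\|\le a\delta\le Pred\lesssim\|s\|^2,$$

so that $\|s\|\gtrsim1$. Every radius is either at least $\delta_{\min}$ or equal to $\alpha_1\|s\|$ for a rejected step $s$. Hence $\delta_k\gtrsim1$, a contradiction. □

The first stopping test of [7] asks that $\|h_k\|$ plus the bracket in (1.3) be at most a positive tolerance. Under the hypotheses of Theorem 4.5, with $\{\rho_k\}$ bounded, this test is met after finitely many iterations.

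## 5 Two Counterexamples

Both examples use exact Hessians and start from the least-squares multiplier $\mu_0=0$. The first shows that Theorem 4.27 of [7] fails without a condition on the damping, even when (S) holds.

**Example 5.1.** Let

$$f(x)=\tfrac12(x^{(1)}-x^{(2)})^2,\qquad h(x)=x^{(1)}+x^{(2)}-2,\qquad g(x)\equiv-1,$$

with the single bound $x^{(1)}\le0$. This convex problem has the unique solution $(0,2)$. Start from $x_0=(-1,-1)$ and solve both subproblems exactly.

Suppose that $x_k=(\xi,\xi)$ with $-1\le\xi<0$, and that $\mu_k=0$. Then $d_k=0$. Both lower bounds are infinite, so (2.1) gives $A_k=I$, and therefore $J_k=(1,1)$ and $B_k=\nabla^2f$. The normal component is a positive multiple of $(1,1)$, so $\gamma_k+B_ks^n=0$. Since $B_k$ is positive definite on the null space of $J_k$, we get $s^t=0$.

After damping, $x^+=(\xi^+,\xi^+)$ with $\xi<\xi^+<0$, and $\mu^+=0$. Moreover $M=0$ and $Ared=Pred=rN>0$, so the trial is accepted.

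By induction the run stays in $\Omega=\{(\xi,\xi):-1\le\xi<0\}$, and $PA_1$–$PA_5$ and (S) hold. Nevertheless $\|h_k\|>2$ for all $k$. Also $\|s\|\ge\min\{\zeta\delta_{\min},\sqrt2\}$, so for small tolerances neither the residual test nor the step-length test of [7] stops the run.

The second example shows that Theorem 4.28 of [7] fails without the bound on $\rho_k$, even when (S) and (D) hold.

**Example 5.2.** Let $f(x)=x^{(2)}$, $h(x)=x^{(1)}$ and $g(x)=-x^{(2)}$, with no finite bounds. Then $A_k=I$, $J_k=(1,0)$ and $\psi=1$, so (S) and (D1) hold. At every iterate

$$\|Z_k^TA_k\nabla_x\ell(x_k,\mu_k)\|=1,$$

so (1.3) fails. It remains to exhibit an infinite run that satisfies $PA_1$–$PA_5$.

Start from $x_0=(0,-2)$. Take for $s^t$ half of the exact solution of the tangential subproblem, which by convexity is admissible with $\vartheta_2=1/2$. Suppose that $x_k=(0,y)$ with $-2\le y<-1/\rho_k$. Then $s^n=0$. On the half-line $\{(0,z):z\le0\}$ the merit function is $z+\rho_kz^2/2$, and the model reproduces it exactly. The step moves toward the minimizer $z=-1/\rho_k$ without reaching it. It is accepted, $\mu_{k+1}=0$, and

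$$y<x_{k+1}^{(2)}<-1/\rho_k\le-1/\rho_{k+1}.$$

Thus the run stays in $\Omega=\{0\}\times[-2,0]$, and $PA_1$–$PA_5$ hold. By Theorem 4.5, $\rho_k\to\infty$ in this run.

## 6 Concluding Remarks

The main theorems of [7] are false as printed. Their conclusions hold once the conditions used in the original proofs are stated: (S) and (D) for feasibility, and also bounded $\rho_k$ for stationarity. Feasibility follows from the potential $\Psi$, and stationarity rests on the cancellation of $1+rc$ in Lemma 4.4.

Three matters are not settled here.

- The examples show that neither the damping condition nor the bound on $\rho_k$ can be omitted. We have not determined whether (S) can be weakened when (D) holds.
- Condition (D) is a property of the run. It would be useful to enforce it by design, perhaps by placing the bounds inside the subproblems, as is done in [5] for a special class of problems.
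- For unbounded $\rho_k$ we prove only Theorem 4.2. The separate Fritz John statements in Lemmas 4.19 and 4.20 of [7] are neither used nor reproved.
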